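# THE LIMITS OF ALMOST ORTHONORMAL SKELETON BASES IN THE PLANTED SUB-MATRIX MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

An almost orthonormal basis turns the low-degree advantage into a sum of squares. In the planted sub-matrix model with dimension $n$, signal size $k$ and signal strength $\lambda$, such a basis is obtained by adding lower-degree corrections to subgraph counts. It is known to work at degree $D$ when $k/n$, $\lambda$ and $\mu=\lambda k/\sqrt n$ are below a large negative power of $D$. We determine how far any choice of corrections can relax the condition on $\mu$.

For fixed $\mu\in(0,e^{-1/2}]$ and $k=n^{\beta+o(1)}$ with $1/2<\beta<1$, there is a sharp threshold at degree $\log^2(n/k)/(4t-2t^2)$, where $te^{-t}=\mu^2$ and $t\le1$. Below it, the known basis is almost orthonormal. Above it, every choice of corrections and normalizations has a polynomially large condition number.

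For $\mu=D^{-\gamma}$, with $k/n,\lambda\le D^{-6}$ and $\log(n/k)=D^{o(1)}$, the known basis works exactly when $\gamma\ge1/2$. We construct corrections that work when $\gamma\ge1/3$, and prove that none work when $\gamma<1/3$. The obstructions concern two-sided almost orthonormality. They do not affect one-sided bounds on the advantage.

**CONTENTS**

1. Introduction
2. Almost orthonormality (for unfamiliar readers)
3. Main result
4. The marked skeletons formalism
5. Construction and properties of the obstructions
6. Construction of a basis with corrected leaves
7. Bounding the condition number: proof of the main theorems

## 1 INTRODUCTION

Low-degree computations are simple when the null distribution has an explicit orthonormal basis of polynomials. A null distribution that contains a signal usually has none. Giancola (2025) and Carpentier, Giancola, Giraud and Verzelen (2025) propose a substitute. They take one invariant polynomial for each unlabelled graph, or *skeleton*, correct it by terms of lower degree, and rescale it. For weak signals, the Gram matrix of the resulting family is close to the identity.

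The signal conditions in these works lose powers of the degree. The loss could come from the estimates, from the particular corrections, or from the decision to build each polynomial on a single skeleton. Better proofs or better corrections would remove the first two causes. This leads to the following question.

**Problem 1.1.** *For which degrees and signal levels can subgraph counts be made almost orthonormal by some lower-degree correction and some rescaling?*

We answer it for sparse, weak signals up to the recovery threshold.

DOCUMENT STRUCTURE Section 2 recalls the role of the Gram matrix, and section 3 states the results. Section 4 expresses the norm of a polynomial through marked graphs. Section 5 builds the obstructions and section 6 the improved basis. Section 7 concludes the proofs.

NOTATION The letters $c,C$ denote positive constants that may change between lines. They are universal unless a dependence is indicated, and so are the constants in $O(\cdot)$. We write $(n)_v=n!/(n-v)!$, and $|G|$ for the number of edges of $G$.

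### 1.I Contribution

Let $1\le k<n$ and $\lambda\in(0,1]$. Set
$$\rho=k/n,\qquad \mu=\lambda k/\sqrt n,\qquad L=\log(n/k).$$
Draw $x_1,\dots,x_n$ i.i.d. from $\mathrm{Ber}(\rho)$. Given $x$, the observations $Y_{ij}=Y_{ji}\in\{-1,1\}$, $i<j$, are independent with
$$\mathbb E[Y_{ij}\mid x]=\lambda x_ix_j.\tag{1.2}$$

A skeleton $G$ is an isomorphism class of simple graphs without isolated vertices. The empty graph is allowed. If $G$ has $v$ vertices and $\pi$ is an injection of them into $[n]$, let $P_{G,\pi}=\prod_{ij\in E(G)}Y_{\pi(i)\pi(j)}$ and $P_G=\sum_\pi P_{G,\pi}$. For $D\le n/2$, the family $(P_G)_{|G|\le D}$ is a basis of the permutation-invariant multilinear polynomials of degree at most $D$.

The basis of Giancola (2025, defs. 5.11 and 5.42) centers each connected component $G_s$:
$$\overline P_G=\sum_\pi\prod_s\big(P_{G_s,\pi}-\mathbb EP_{G_s,\pi}\big),\qquad \widetilde P_G=\frac{\overline P_G}{\sqrt{(n)_v|\mathrm{Aut}(G)|}}.\tag{1.3}$$

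**Definition 1.4 (Skeleton basis).** *A skeleton basis of degree $D$ is a family $(\psi_G)_{|G|\le D}$ such that, for some $s_G\ne0$, the polynomial $\psi_G-s_GP_G$ is invariant and has degree less than $|G|$. Its condition number is the ratio of the largest to the smallest eigenvalue of $(\mathbb E[\psi_G\psi_{G'}])_{G,G'}$.*

*We write $\widetilde\kappa(D)$ for the condition number of $(\widetilde P_G)$, and $\kappa^\star(D)$ for the infimum over all skeleton bases.*

The corrections may depend on all the parameters, need not be explicit, and need not involve only subgraphs of $G$. The definition covers centering, Wick-type corrections, and exact orthogonalization against all polynomials of lower degree.

Our main contribution is a **lower bound on $\kappa^\star$**. At fixed $\mu$, it shows that no correction improves the range of degrees of (1.3), even by a constant factor. At vanishing $\mu$, it is matched by a new basis, which improves on (1.3) by a power of $D$.

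### 1.II Related work

Giancola (2025, ass. 3.1 and prop. 5.82) proves almost orthonormality of (1.3) under $\max\{\rho,\lambda,\mu\}\le D^{-8c_{\rm si}}$, with an unoptimized constant $c_{\rm si}\ge10$. Carpentier et al. (2025) treat several latent graph models under conditions of the same form. Carpentier and Verzelen (2026a,b) apply the method to clustering. Earlier graph-indexed, nearly orthogonal families appear in Jones and Potechin (2021), Montanari and Wein (2022), and Kunisky, Moore and Wein (2024). We know of no previous lower bound for a planted model that holds for all corrections.

The value $\mu=e^{-1/2}$ is the message-passing threshold for recovery (Deshpande and Montanari 2015; Hajek, Wu and Xu 2018). Sharpening Schramm and Wein (2022), Sohn and Wein (2025) prove low-degree hardness of recovery below this threshold, for $\rho\to0$ and degrees up to order $\lambda^{-2}$. Skeja, Gutiérrez Espinoza, Skerman and Wein (2026) obtain the same threshold for testing the number of communities. These hardness proofs need only a lower bound on the norm of a polynomial.

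We borrow several tools. Expanding in orthogonal functions of both the noise and the latent variables is the idea of Sohn and Wein. Viewing rooted trees as Gaussian variables shifted by the signal is familiar from message passing and from Montanari and Wein. We also use the integral representation of Bargmann (1961), the classical use of Jensen's formula in extremal problems for monic polynomials (Szegő 1939), and an integration-by-parts identity in the style of Freud (1976).

## 2 ALMOST ORTHONORMALITY (FOR UNFAMILIAR READERS)

Take (1.2) as the null hypothesis and let $\mathrm H_1$ be a permutation-invariant alternative. The advantage is the supremum of $\mathbb E_{\mathrm H_1}f/\sqrt{\mathbb Ef^2}$ over polynomials of degree at most $D$. By averaging, it suffices to consider invariant $f$.

If a basis has Gram matrix $\Gamma$ and mean vector $m$ under $\mathrm H_1$, then
$$\frac{\|m\|^2}{\lambda_{\max}(\Gamma)}\le \mathrm{Adv}_{(\le D)}^2=m^\top\Gamma^{-1}m\le\frac{\|m\|^2}{\lambda_{\min}(\Gamma)}.\tag{2.1}$$
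The basis is *almost orthonormal* when both eigenvalues are of constant order. Up to a common rescaling, this means that the condition number is bounded.

The right inequality in (2.1) proves hardness. The left one certifies that the bound is tight and that $\sum_Gm_G\psi_G$ is a near-optimal statistic. This second feature is a stated purpose of the method (Giancola 2025, rem. 3.4).

Both $\widetilde\kappa$ and $\kappa^\star$ are nondecreasing in $D$, since lowering $D$ selects a principal sub-matrix.

## 3 MAIN RESULT

We keep polynomial conditions on $\rho$ and $\lambda$, and let $\mu$ range up to the recovery threshold.

**Assumption 3.1.** *We have $\mu\le e^{-1/2}$ and*
$$\varepsilon:=\max\{\rho,\lambda\}^{1/6}\le\min\{1/D,\,c_0\},$$
*where $c_0$ is a sufficiently small universal constant.*

In particular $L$ is large and $1/n\le\rho\le\varepsilon^6$.

Let $t\in(0,1]$ solve $te^{-t}=\mu^2$. The classical generating functions of labelled trees (Flajolet and Sedgewick 2009, sec. II.5) are
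$$t=\sum_{j\ge1}\frac{j^{j-1}}{j!}\mu^{2j},\qquad U:=t-\frac{t^2}2=\sum_{j\ge1}\frac{j^{j-2}}{j!}\mu^{2j}.\tag{3.2}$$
Termwise comparison with $\mu^2=1/e$ gives $0\le U-\mu^2\le e^2(1/2-1/e)\mu^4\le\mu^4$.

**Theorem 3.3 (Sharp degree at fixed signal).** *Fix $\mu\in(0,e^{-1/2}]$, $\beta\in(1/2,1)$ and $\eta\in(0,1)$. Let $k=n^{\beta+o(1)}$, $\lambda=\mu\sqrt n/k$, and*
$$D_\star=\frac{L^2}{4U}=\frac{\log^2(n/k)}{4t-2t^2}.$$
*There is $c=c(\mu,\beta,\eta)>0$ such that, for large $n$:*

1. *if $D\le(1-\eta)D_\star$, the Gram matrix of $(\widetilde P_G)$ has all its eigenvalues in $[1-n^{-c},1+n^{-c}]$;*
2. *if $(1+\eta)D_\star\le D\le n/2$, then $\kappa^\star(D)\ge n^{c}$.*

At the recovery threshold, $D_\star=\frac12\log^2(n/k)$.

**Theorem 3.4 (All signal levels up to the threshold).** *Under assumption 3.1, the following hold with universal constants.*

1. *If $D\le cL^2/\mu^2$, then $\log\widetilde\kappa(D)\le C\varepsilon$. If $D\ge CL^2/\mu^2$, then $\log\widetilde\kappa(D)\ge cL$.*
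2. *We have $\log\kappa^\star(D)\le C\mu^3D/L+C\varepsilon$.*
3. *If $D\ge CL^2/\mu^2$, then*
$$\log\kappa^\star(D)\ge c\min\Big\{\frac{\mu^3D}{L},\frac{\mu^2D}{L^2}\Big\}-C\varepsilon.$$

Substituting $\mu=D^{-\gamma}$ gives the best exponents in the signal condition.

**Corollary 3.5.** *Let $D\to\infty$, $\max\{\rho,\lambda\}\le D^{-6}$, $L=D^{o(1)}$ and $\mu=D^{-\gamma}$ for a fixed $\gamma>0$. Then:*

| | $\gamma<1/3$ | $1/3\le\gamma<1/2$ | $\gamma\ge1/2$ |
|---|---|---|---|
| $\widetilde\kappa(D)$ | $\to\infty$ | $\to\infty$ | $\to1$ |
| $\kappa^\star(D)$ | $\to\infty$ | $\to1$ | $\to1$ |

### 3.I Discussion

COMPARISON WITH LITERATURE The exponent $8c_{\rm si}$ in the condition on $\mu$ can be lowered to $1/2$ by a better analysis, and to $1/3$ by better corrections. It cannot be lowered further for skeleton bases.

BEYOND POLYNOMIAL TIME In the setting of theorem 3.3 with $\mu<e^{-1/2}$, recovery is low-degree hard up to degree of order $\lambda^{-2}=n^{2\beta-1+o(1)}$ (Sohn and Wein 2025). Skeleton bases stop being almost orthonormal at degree of order $\log^2n$, long before the hard phase ends. Past $D_\star$, a well-conditioned graded basis must mix different skeletons in its leading terms.

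WHAT SURVIVES Proposition 4.3 shows that the smallest eigenvalue for $(\widetilde P_G)$ is at least $1-O(\varepsilon)$ throughout assumption 3.1. The upper bound in (2.1) therefore remains useful. What fails is the automatic guarantee of tightness.

### 3.II First idea: changing signs

In a well-conditioned basis, changing the signs of coefficients barely changes the norm. Modulo lower degrees, all skeleton bases agree up to scaling. To rule them all out, it is enough to find two polynomials whose leading coefficients differ only in sign, and whose distances to the lower-degree polynomials are very different.

### 3.III Second idea: a planted hub

We attach many small trees to one vertex, the hub. The hub is planted with probability $e^{-L}$. On that event, a polynomial with $d$ edges can gain a factor of about $e^{2\sqrt{Ud}}$ in squared norm. The two effects balance at $d=D_\star$.

For small $\mu$, the gain comes mostly from leaves, and univariate orthogonal polynomials can correct it. Paths of length two then leave a correlation of order $\mu L$ per hub. A graph with $D$ edges has room for about $\mu^2D/L^2$ hubs, which explains the quantity $\mu^3D/L$.

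## 4 THE MARKED SKELETONS FORMALISM

Assumption 3.1 is in force in sections 4 to 6.

### 4.I Marked graphs and bridges

A *marked graph* is a finite simple graph with a set of marked vertices that includes all its isolated vertices. We consider real linear combinations of marked graphs up to isomorphism. Distinct classes are orthogonal, and $\|g\|^2=|\mathrm{Aut}(g)|$, where automorphisms preserve marks. Skeletons are the graphs without marks. Let $\mathcal V_D$ be the span of skeletons with at most $D$ edges.

We multiply graphs by disjoint union. If the $g_i$ and $g_i'$ are combinations of nonempty connected graphs, counting isomorphisms gives
$$\langle g_1\cdots g_r,\;g_1'\cdots g_s'\rangle=\mathbf 1\{r=s\}\sum_{\sigma\in S_r}\prod_i\langle g_i,g'_{\sigma(i)}\rangle.\tag{4.1}$$

Define the marking maps
$$\iota_bG=\rho^{b/2}\sum_{B\subseteq V(G),\,|B|=b}(G,B),\qquad \iota=\sum_{b\ge0}\iota_b .$$
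The orbit–stabilizer formula gives $\|\iota_bG\|^2=\rho^b\binom{|V(G)|}b\|G\|^2$. Different skeletons have orthogonal images, so $\|\iota_b\|^2\le(2D\rho)^b$ on $\mathcal V_D$.

Partition the edges of a marked graph by the equivalence relation generated by sharing an unmarked vertex. A class that touches a marked vertex is a *bridge*. The other classes are the components without marks.

Let $\mathrm{fr}(H)$ be the number of unmarked vertices of a bridge $H$. Then $|H|\ge\mathrm{fr}(H)$. Equality holds exactly when $H$ is an unmarked tree joined by one edge to a marked vertex, and we then call $H$ a *branch*. Deleting $H$ removes its edges and its unmarked vertices, and has weight
$$a(H)=\mu^{\mathrm{fr}(H)}\lambda^{|H|-\mathrm{fr}(H)}.$$

We use three operators of the form $g\mapsto\sum_Ha(H)\,(g\setminus H)$:

- $A_1$ sums over branches with one edge;
- $A_2$ sums over branches with at least two edges;
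- $A_3$ sums over all other bridges.

Deleting a bridge leaves the other bridges unchanged. Hence these operators commute, and their exponentials sum over all subsets of bridges of the relevant kinds, with multiplicative weights.

**Lemma 4.2.** *On the span of graphs with $b$ marks, at most $D$ edges and at most $2D$ vertices,*
$$\|A_1\|,\ \|A_1+A_2\|\le\sqrt{UbD},\qquad\|A_2\|\le\mu^2\sqrt{bD},\qquad\|A_3\|\le C\lambda D^2.$$

*Proof.* Let $A$ be one of these operators. For large $N$, consider the $\ell^2$ space on such graphs with vertices labelled in $[N]$. Send a graph $g$ with $v$ vertices to $N^{v/2}\mathbb E_\pi\delta_{\pi(g)}$, where $\pi$ is a uniform injection. The images are orthogonal, with squared norms $|\mathrm{Aut}(g)|N^v/(N)_v\to\|g\|^2$.

This map intertwines $A$ with the labelled deletion operator $A^N$ with weights $a(H)N^{-\mathrm{fr}(H)/2}$. It thus suffices to bound $\|A^N\|$ uniformly in $N$. By Cauchy–Schwarz, summing over the bridges $H$ that can be added to $g$,
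$$(A^Nh)(g)^2\le u\sum_H|H|\,h(g\cup H)^2,\qquad u:=\max_g\sum_H\frac{a(H)^2N^{-\mathrm{fr}(H)}}{|H|}.$$
The bridges of a graph are edge-disjoint. Summing over $g$ therefore gives $\|A^N\|^2\le uD$.

At most $b\binom Njj^{j-1}$ branches with $j$ edges can be added. By (3.2), $u\le bU$ for $A_1$ and $A_1+A_2$, and $u\le b(U-\mu^2)\le b\mu^4$ for $A_2$.

Any other bridge is either an edge between two marks, or a branch on the same unmarked vertices together with a nonempty set of further edges. These edges are chosen among at most $2D^2$ pairs. Hence, for $A_3$,
$$u\le b^2\lambda^2+bU\big((1+\lambda^2)^{2D^2}-1\big)\le C\lambda^2D^3.\qquad\square$$

### 4.II A working representation of the norm

For a skeleton with $v$ vertices, put $f_G=n^{v/2}\overline P_G/(n)_v$. Extend this linearly to $f_\xi$ for $\xi\in\mathcal V_D$. Define
$$\mathcal M=e^{A_1+A_2}\iota,\qquad Q(\xi)=\|\mathcal M\xi\|^2.$$

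**Proposition 4.3.** *For all $\xi\in\mathcal V_D$, we have $\mathbb Ef_\xi^2=e^{O(\varepsilon)}Q(\xi)$ and $Q(\xi)\ge\|\xi\|^2$. The extreme eigenvalues of the Gram matrix of $(\widetilde P_G)$ are within a factor $e^{O(\varepsilon)}$ of the extreme values of $Q(\xi)/\|\xi\|^2$.*

*Proof.* **(#1 orthogonal functions)** For a marked graph $g$ labelled in $[n]$, let
$$\phi_g=\prod_{ij\in E(g)}(Y_{ij}-\lambda x_ix_j)\prod_{i\text{ unmarked}}(1-x_i)\prod_{\substack{i\text{ marked,}\\ \text{not isolated}}}x_i\prod_{i\text{ isolated}}(x_i-\rho),$$
where $i$ ranges over the vertices of $g$.

These functions are orthogonal. If two edge sets differ, condition on $x$. If they agree but a non-isolated vertex is marked in only one graph, the product is zero. In the remaining case, some isolated vertex supplies an independent centered factor.

If $g$ has $b$ marks, $v'$ vertices that are unmarked or isolated, and $e'$ edges between marks, then
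$$\mathbb E\phi_g^2=\rho^b(1-\rho)^{v'}(1-\lambda^2)^{e'}.$$
For an unlabelled $g$ with $v\le2D$ vertices and at most $D$ edges, set $\Phi(g)=n^{v/2}\rho^{-b/2}\mathbb E_\pi\phi_{\pi(g)}$. These functions are orthogonal, and
$$\mathbb E\Phi(g)^2=\|g\|^2e^{O(D^2/n+\rho D+\lambda^2D)}=\|g\|^2e^{O(\varepsilon)}.$$

**(#2 expansion)** In a monomial $P_{G,\pi}$, write $Y_{ij}=(Y_{ij}-\lambda x_ix_j)+\lambda x_ix_j$ and expand. Call an edge deleted when we select the second summand. Each vertex then carries one of three factors:

- $1=(1-x_i)+x_i$, if none of its edges is deleted;
- $x_i$, if some but not all are deleted;
- $x_i=(x_i-\rho)+\rho$, if all are deleted.

Expand again, and mark the vertices at which we select $x_i$ or $x_i-\rho$. The only constraint is that an unmarked vertex loses all its edges or none. The terms are therefore indexed by a set of marks and a set of edge classes to delete. Each is a function $\phi_g$, multiplied by $\lambda$ per deleted edge and by $\rho$ per deleted unmarked vertex.

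For a connected graph, the term with no marks and all edges deleted is the expectation. Centering each component thus keeps exactly the terms in which only bridges are deleted. Averaging over $\pi$ and using $\mu=\lambda\rho\sqrt n$, we obtain the identity
$$f_\xi=\Phi\big(e^{A_3}\mathcal M\xi\big).$$

**(#3 conclusion)** By lemma 4.2, $\|e^{\pm A_3}\|\le e^{O(\varepsilon)}$, which gives the first claim. The part of $\mathcal M\xi$ without marks is $\xi$, which gives the second. The last claim follows from $\widetilde P_G=\sqrt{(n)_v/n^v}\,f_G/\|G\|$. $\square$

The parts with different numbers of marks are orthogonal. For $A=A_1$ or $A=A_1+A_2$, lemma 4.2 gives
$$\|e^A\iota_b\xi\|^2\le(2D\rho)^be^{2\sqrt{UbD}}\|\xi\|^2.\tag{4.4}$$
Since $2D\le\rho^{-1/3}$, it follows that
$$\|e^A\iota_b\xi\|^2\le\rho^{b/2}\|\xi\|^2\qquad\text{for }b\ge b_0:=144\,UD/L^2.\tag{4.5}$$

### 4.III A criterion that applies to every skeleton basis

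If $h$ is a combination of skeletons with exactly $d\geq1$ edges, let
$$q(h)=\min_{\xi\in\mathcal V_{d-1}}Q(h+\xi).$$

**Lemma 4.6 (Sign changes).** *Let $h^+,h^-$ be nonzero combinations of connected skeletons with $d$ edges, whose coefficients agree up to signs. If $b\ge1$ is an integer and $bd\le D$, then*
$$\kappa^\star(D)\ge e^{-C\varepsilon}\big(q(h^+)/q(h^-)\big)^b.$$

*Proof.* Write a skeleton basis as $\psi_G=f_{\xi_G}$, where $\xi_G$ is $s'_GG$ plus skeletons with fewer edges. Let $\ell$ and $u$ be the smallest and largest eigenvalues of the Gram matrix of $(\xi_G)$ for $Q$.

Let $h=\sum h_GG$ be homogeneous. Whatever lower-degree terms we add to $h$, its top-degree coordinates in this basis are $h_G/s'_G$. Its other coordinates can be made zero. Hence
$$\ell\sum_G(h_G/s'_G)^2\le q(h)\le u\sum_G(h_G/s'_G)^2.$$
A skeleton factors uniquely into components, so the coefficients of $(h^+)^b$ and $(h^-)^b$ agree up to signs. Thus $u/\ell\ge q((h^+)^b)/q((h^-)^b)$. By proposition 4.3, it remains to prove $q(h^b)=b!\,q(h)^b$ for $h=h^\pm$.

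The map $\mathcal M$ is multiplicative, and sends connected skeletons to combinations of nonempty connected marked graphs. So the inner product of $Q$ also satisfies (4.1).

Let $g$ be $h$ minus its $Q$-projection on the connected skeletons with fewer than $d$ edges. Then $g^b-h^b\in\mathcal V_{bd-1}$. A skeleton with $b$ components and fewer than $bd$ edges has a component with fewer than $d$ edges. By (4.1), $g^b$ is therefore $Q$-orthogonal to $\mathcal V_{bd-1}$. We get $q(h^b)=Q(g^b)=b!\,Q(g)^b$, and the case $b=1$ gives $Q(g)=q(h)$. $\square$

## 5 CONSTRUCTION AND PROPERTIES OF THE OBSTRUCTIONS

### 5.I Hub polynomials

For each rooted tree $\tau$, take a variable $w_\tau$. Its *weight* $j(\tau)$ is the number of vertices of $\tau$. Put $a_\tau=\mu^{j(\tau)}|\mathrm{Aut}(\tau)|^{-1/2}$. By Cayley's formula,
$$\alpha_j^2:=\sum_{j(\tau)=j}a_\tau^2=\frac{j^{j-1}}{j!}\mu^{2j}.\tag{5.1}$$
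Let $U_J=\sum_{j\le J}\alpha_j^2/j$ and $t_J=\sum_{j>J}\alpha_j^2$. Then $U_J\uparrow U\le1/2$, $t_J\le1$ and $t_2\le e^3\mu^6$.

We give polynomials in these variables the Fock norm: monomials are orthogonal and $\|\prod w_\tau^{m_\tau}\|^2=\prod m_\tau!$. Equivalently, $\|F\|^2=\mathbb E|F(w)|^2$ for independent standard complex Gaussians $w_\tau$.

Multiplication by a variable is adjoint to differentiation, and evaluation at a point $y$ has norm $e^{|y|^2/2}$. On univariate polynomials of degree at most $m$, we have $\|\partial\|\le\sqrt m$, so
$$\|p(\cdot+\alpha)\|\le e^{|\alpha|\sqrt m}\|p\|.\tag{5.2}$$

For polynomials in a given finite set of variables, define
$$R(F)=\|F\|^2+\rho\|F(\cdot+a)\|^2=\mathbb E\big[|F(w)|^2W(w)\big],\qquad W(w)=1+\rho\, e^{2\mathrm{Re}\sum a_\tau w_\tau-|a|^2}.\tag{5.3}$$
Suppose that $F$ is homogeneous for the weight and uses only variables with $j(\tau)\le J$. Let $r_J(F)$ be the minimum of $R(F+F')$ over polynomials $F'$ of lower weight in those variables.

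To turn polynomials into skeletons we use the *bowtie*, that is, two triangles sharing one vertex. This vertex is the hub, and the triangles make it recognizable. Let $[\prod w_\tau^{m_\tau}]$ be the bowtie with $m_\tau$ copies of each $\tau$, each joined to the hub by an edge at its root, multiplied by $8^{-1/2}\prod|\mathrm{Aut}(\tau)|^{-m_\tau/2}$. The linear map $F\mapsto[F]$ is an isometry. It sends weight $d$ to connected skeletons with $d+6$ edges.

**Lemma 5.4.** *If $F$ as above has weight $d\le D-6$, then*
$$e^{-t_J}r_J(F)\le q([F])\le e^{C_J\rho D}r_J(F).$$

*Proof.* **(lower bound)** Let $\xi=[F]+\xi'$ with $\xi'\in\mathcal V_{d+5}$. Let $[\widetilde F]$ be the part of $\xi$ supported on bowties with trees attached only at the hub. Then $\widetilde F-F$ has lower weight, but it may involve further variables $w'$ of weight above $J$.

Consider the part of $\mathcal M\xi$ on graphs of this same shape, with either no mark or only the hub marked. Branches are deleted only at marked vertices, so only $[\widetilde F]$ contributes. This part has squared norm $R(\widetilde F)$. Hence $Q(\xi)\ge R(\widetilde F)$.

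Let $F_1(w)=\widetilde F(w,a')$, where $a'$ collects the shifts of the variables $w'$. Evaluating $w'$ at $a'$ and at $0$ gives, respectively,
$$\|F_1\|^2\le e^{t_J}\|\widetilde F\|^2,\qquad\|F_1(\cdot+a)\|^2\le\|\widetilde F(\cdot+a,\cdot+a')\|^2.$$
Since $F_1-F$ has lower weight, $r_J(F)\le R(F_1)\le e^{t_J}Q(\xi)$.

**(upper bound)** Let $F_1=F+F'$ attain $r_J(F)$. We compute $\mathcal M[F_1]$. No edge of the bowtie belongs to a branch. Marking its four outer vertices multiplies the squared norm by $(1+\rho)^4$.

Marks inside an attached tree, together with the deletions below them, replace $w_\tau$ by $w_\tau+\ell_\tau$. Here $\ell_\tau$ is a linear form with coefficients $O_J(\sqrt\rho)$ in new variables, indexed by rooted trees with at most $J$ vertices and at least one mark. If the hub is marked, unmarked trees can also be deleted entirely, which adds $a_\tau$. Therefore
$$Q([F_1])=(1+\rho)^4\big(\|F_1(w+\ell)\|^2+\rho\|F_1(w+\ell+a)\|^2\big).$$
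The Gram matrix of the forms $w_\tau+\ell_\tau$ has norm at most $1+C_J\rho$. On ordinary degree $m$, the substitution acts as a symmetric tensor power of order $m$. It thus multiplies squared norms by at most $(1+C_J\rho)^D$. $\square$

Let $u_j=\alpha_j^{-1}\sum_{j(\tau)=j}a_\tau w_\tau$. These are independent standard complex Gaussians, and $\sum_\tau a_\tau w_\tau=\sum_j\alpha_ju_j$. The next lemma shows that lower-degree terms cannot cancel the effect of a planted hub.

**Lemma 5.5.** *Let $0<\delta\le1$ and $F=\prod_{j\le J}u_j^{m_j}$. Suppose that $2\sum_{j\le J}\alpha_j\sqrt{m_j}\ge(1+\delta)L$ and $L\ge L_0(J,\delta)$. Then $r_J(F)\ge e^{cL}\|F\|^2$, with $c=c(J,\delta)>0$.*

*Proof.* Put $w^\theta_\tau=e^{i\,j(\tau)\theta}w_\tau$. The vector $w^\theta$ has the same law as $w$. If $F'$ has lower weight, then $(F+F')(w^\theta)$ is a polynomial in $e^{i\theta}$ with top coefficient $F(w)$. By Jensen's formula, the average over $\theta$ of $\log|(F+F')(w^\theta)|$ is at least $\log|F(w)|$.

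Average (5.3) over $\theta$ and apply the inequality of arithmetic and geometric means:
$$R(F+F')\ge\mathbb E\Big[|F(w)|^2\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log W(w^\theta)\,d\theta\Big)\Big].$$

Choose $\omega\in(0,\pi/4)$ with $(1+\delta)\cos2\omega=1+\delta/2$. Let $\mathcal E$ be the event that $|u_j|^2\ge m_j$ and $|\arg u_j|\le\omega$ for all $j\le J$.

Under the law with density $|F|^2/\|F\|^2$, the $u_j$ are independent and rotation invariant, and $|u_j|^2\sim\mathrm{Gamma}(m_j+1)$. The median of this law is at least $m_j$. So $\mathcal E$ has probability at least $(\omega/2\pi)^J$.

On $\mathcal E$, for $|\theta|\le\omega/J$, we have $\log W(w^\theta)\ge\delta L/2-1$, because $|a|^2\le1$. Moreover $\log W\ge0$ everywhere. Therefore
$$\frac{r_J(F)}{\|F\|^2}\ge\Big(\frac\omega{2\pi}\Big)^J\exp\Big(\frac{\omega}{\pi J}\Big(\frac{\delta L}2-1\Big)\Big).\qquad\square$$

### 5.II The obstruction at fixed signal

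We call $(F^+,F^-)$ a *signed pair* if both are nonzero and homogeneous of the same weight, and their coefficients agree up to signs.

**Proposition 5.6.** *Let $J\ge3$, $0<\delta\le\mu^6/3$ and $L\ge L_0(J,\delta)$. There is a signed pair of weight at most $(1+2\delta)^2L^2/(4U_J)$ such that*
$$r_J(F^+)/r_J(F^-)\ge e^{cL},\qquad c=c(J,\delta)>0.$$

*Proof.* Set
$$s=\frac{(1+2\delta)L}{2U_J}\ge L,\qquad m_j=\Big\lfloor\frac{s^2\alpha_j^2}{j^2}\Big\rfloor,\qquad F^+=\prod_{j\le J}u_j^{m_j}.$$
The weight is at most $s^2U_J$, as required. Moreover
$$2\sum_{j\le J}\alpha_j\sqrt{m_j}\ge2sU_J-2J\ge(1+\delta)L.$$
So lemma 5.5 gives $r_J(F^+)\ge e^{cL}\|F^+\|^2$.

There are two rooted trees on three vertices. The path rooted at an end has $a_\tau^2=\mu^6$. The path rooted at its middle has $a_\tau^2=\mu^6/2$. Obtain $F^-$ by changing the sign of the variable of the second one.

This preserves the Fock norm. It replaces $u_3$ by a unit linear form whose value at $a$ is $\alpha_3/3$ instead of $\alpha_3$. Applying (5.2) to each factor,
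$$\log\frac{\rho\|F^-(\cdot+a)\|^2}{\|F^-\|^2}\le-L+2sU_J-\frac49s\alpha_3^2=2\delta L-\frac23s\mu^6\le0.$$
Hence $r_J(F^-)\le R(F^-)\le2\|F^+\|^2$. $\square$

### 5.III The obstruction at vanishing signal

We now use only the variable $w$ of weight one, with shift $\mu$, and the variable $z$ of weight two, with shift $\mu^2$. Let $M=\lceil L^2/\mu^2\rceil$ and $T=e^{\mu\partial_w}$. On polynomials in $w$, consider
$$\langle p,\tilde p\rangle_*=\langle p,\tilde p\rangle+\rho\langle Tp,T\tilde p\rangle.$$
Let $\hat p_m$ be the monic orthogonal polynomials for this inner product. Put $p_m=\hat p_m/\|\hat p_m\|_*$ and $X_{ij}=\rho\langle Tp_i,Tp_j\rangle$.

**Lemma 5.7.** *There is $m\le2M$ such that $X_{m,m+2}\ge c_1$, where $c_1>0$ is universal.*

*Proof.* **(#1 an identity)** Let $Z=w+\partial$. Since $TZ=(Z+\mu)T$,
$$\langle Zp,\tilde p\rangle_*=\langle\partial p,\tilde p\rangle_*+\langle p,\partial\tilde p\rangle_*+\mu\rho\langle Tp,T\tilde p\rangle.\tag{5.8}$$
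In particular $Z$ is symmetric, so the $\hat p_m$ satisfy a three-term recurrence in $Z$. Equation (5.8) also gives
$$\langle Zp_m,p_m\rangle_*=\mu X_{mm},\qquad\mu X_{m,m+2}=-\langle\partial p_{m+2},p_m\rangle_*.$$

Write $\hat p_m=w^m-s_mw^{m-1}+\cdots$. The recurrence gives $s_{m+1}=s_m+\mu X_{mm}$. Thus $s_m=\mu m\bar X_m$, where $\bar X_m=\frac1m\sum_{i<m}X_{ii}$.

The coefficient of $\hat p_m$ in $\partial\hat p_{m+2}$ is $(m+2)s_{m+1}-(m+1)s_{m+2}$. Hence
$$X_{m,m+2}=(m+1)(m+2)\,\frac{\|\hat p_m\|_*}{\|\hat p_{m+2}\|_*}\,\big(\bar X_{m+2}-\bar X_{m+1}\big).\tag{5.9}$$
The polynomial $Z\hat p_m$ is monic, so
$$\|\hat p_{m+1}\|_*\le\|Z\hat p_m\|_*\le(2\sqrt{m+1}+\mu)\|\hat p_m\|_*\le3\sqrt{m+1}\,\|\hat p_m\|_*.$$
The factor in front of the increment in (5.9) is therefore at least $(m+1)/9$.

**(#2 the averages increase)** Let $M_1=\lceil M/16\rceil$. Since $\|p_i\|\le1$ and $\mu\sqrt M\le L+1$, inequality (5.2) gives $\bar X_{M_1}\le e^{(1-L)/2}$.

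Regard $T$ as an operator on polynomials of degree less than $2M$ with the Fock norm. Let $\nu_i$ be the eigenvalues of $\rho T^*T$. By (5.2), $\nu_i\le e^{2L}$. Computing the Gram determinant in two ways,
$$\prod_i(1+\nu_i)=\prod_{m<2M}\frac{\|\hat p_m\|_*^2}{m!}\ge e^{cLM}.$$
Indeed, each factor on the right is at least $1$. For $m\ge M$ it is at least $e^{cL}$, by lemma 5.5 with $J=\delta=1$.

Apply $1-e^{-y}\ge y/(1+y)$ to $y=\log(1+\nu_i)$. We obtain
$$2M\bar X_{2M}=\sum_i\frac{\nu_i}{1+\nu_i}\ge\frac1{3L}\sum_i\log(1+\nu_i)\ge\frac{cM}3.$$

**(#3 conclusion)** For large $L$, we get $\bar X_{2M}-\bar X_{M_1}\ge c/12$. So some $m$ with $M_1\le m+1<2M$ has $\bar X_{m+2}-\bar X_{m+1}\ge c/(24M)$. Insert this in (5.9). $\square$

**Proposition 5.10.** *There are universal $c,\mu_0>0$ such that, for $\mu\le\mu_0$, some signed pair of weight at most $4M$ satisfies*
$$r_2(F^+)/r_2(F^-)\ge\exp\big(c\min\{\mu L,1\}\big).$$

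*Proof.* Take $m$ from lemma 5.7 and an integer $1\le l\le M$, chosen below. With $e_l=z^l/\sqrt{l!}$, set
$$S^\pm=p_{m+2}(w)\,e_{l-1}(z)\pm p_m(w)\,e_l(z).$$
Let $F^\pm$ be the parts of top weight $m+2l\le4M$. They form a signed pair.

For real $y$, let $R_y(F)=\|F\|^2+\rho\|e^{y\partial_z}TF\|^2$, so that $R=R_{\mu^2}$. The products $p_ie_j$ are orthonormal for $R_0$.

**(the minus sign)** Put $\zeta=\mu^2\sqrt l$. It bounds $\|\mu^2\partial_z\|$ on polynomials of degree at most $l$ in $z$. We have $R_0(S^-)=2$ and
$$\rho\langle\partial_zTS^-,TS^-\rangle=-\sqrt l\,X_{m,m+2}.$$
Expand the exponential. If $\zeta$ is at most a small universal $\zeta_0$, then
$$r_2(F^-)\le R(S^-)\le2-2c_1\zeta+C\zeta^2\le2e^{-c_1\zeta/2}.$$

**(the plus sign)** Let $F$ be $F^+$ plus any terms of lower weight. The polynomial $S^+$ is $R_0$-orthogonal to all lower weights, so
$$2=\langle F,S^+\rangle+\rho\langle TF,TS^+\rangle=\langle F,S^+\rangle+\rho\big\langle e^{\mu^2\partial_z}TF,\;e^{-\mu^2z}TS^+\big\rangle.$$
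Since $z$ is adjoint to $\partial_z$, we have $\|e^{-yz}g\|^2=e^{y^2}\|e^{-y\partial_z}g\|^2$. By Cauchy–Schwarz,
$$4\le e^{\mu^4}R(F)\,R_{-\mu^2}(S^+).$$
The substitution $z\mapsto-z$ shows that $R_{-\mu^2}(S^+)=R(S^-)$. Minimizing over $F$,
$$\frac{r_2(F^+)}{r_2(F^-)}\ge\frac{4e^{-\mu^4}}{R(S^-)^2}\ge e^{c_1\zeta-\mu^4}.$$

Take $l=\min\{M,\lfloor\zeta_0^2\mu^{-4}\rfloor\}$. For small $\mu_0$, we have $l\ge1$ and $\min\{\mu L,\zeta_0/2\}\le\zeta\le\zeta_0$. Also $\mu^4\le c_1\zeta/2$, which concludes the proof. $\square$

## 6 CONSTRUCTION OF A BASIS WITH CORRECTED LEAVES

Let $Q_1(\xi)=\|e^{A_1}\iota\xi\|^2$. This is the version of $Q$ in which only leaves are deleted.

**Proposition 6.1.** *There are vectors $(\xi_G)_{|G|\le D}$, each a nonzero multiple of $G$ plus skeletons with fewer edges, whose Gram matrix for $Q_1$ has all its eigenvalues equal to $e^{O(\varepsilon)}$.*

*Proof.* **(#1 bodies)** Let $G$ be connected with at least two edges. Its *body* $K$ is the graph induced on the vertices of degree at least two. We recover $G$ by attaching $m_v\ge o_v$ leaves to each $v\in K$, where $o_v=\max\{0,2-\deg_Kv\}$.

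Write $G=K[\prod_vw_v^{m_v}]$, and extend the notation linearly to polynomials divisible by $\prod_vw_v^{o_v}$. Different bodies give orthogonal vectors. Counting isomorphisms gives
$$\langle K[g],K[g']\rangle=\sum_{\sigma\in\mathrm{Aut}(K)}\langle g,g'\circ\sigma\rangle,\tag{6.2}$$
with the Fock inner product on the right.

On these vectors, $e^{A_1}\iota$ acts as the tensor product over $v\in K$ of the maps
$$\mathcal N_vp=p(w+\sqrt\rho\,y)\ \oplus\ \sqrt\rho\;p(w+\sqrt\rho\,y+\mu).$$
The new variable $y$ counts marked leaves. The two summands correspond to $v$ being unmarked or marked. Formula (6.2) still holds for the resulting marked graphs, provided that isomorphisms preserve $V(K)$.

**(#2 separating the terms that change the body)** Write $\mathcal N_v=\mathcal N_v'+\mathcal N_v''$, where $\mathcal N_v''$ keeps the terms of total degree less than $o_v$ in the second summand. In these terms, $v$ ends with degree at most one. The two maps have orthogonal ranges, and
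$$\|\mathcal N''_vp\|^2\le\rho\big(p(\mu)^2+2p'(\mu)^2\big)\le C\rho\|p\|^2\le C\rho\|\mathcal N_v'p\|^2.\tag{6.3}$$
Define $\mathcal M'K[g]=K[(\bigotimes_v\mathcal N_v')g]$. Every graph in this combination still has body $K$. For the single edge $e$, put $\mathcal M'e=e$.

**(#3 the basis)** Apply Gram–Schmidt to $w^{o_v},w^{o_v+1},\dots$ for the norm $\|\mathcal N'_vp\|$. Call the resulting monic polynomials $\hat p^{(o_v)}_m$. Set
$$\xi_G=K\Big[\prod_v\hat p^{(o_v)}_{m_v}(w_v)\Big],\qquad\xi_e=e.$$
Then $\xi_G$ is $G$ plus connected skeletons with fewer edges. By (6.2), the vectors $\mathcal M'\xi_G$ are pairwise orthogonal. Rescale the $\xi_G$ so that $\|\mathcal M'\xi_G\|=1$.

**(#4 the error)** Let $\xi=\sum_KK[g_K]\in\mathcal V_D$, with each $g_K$ chosen invariant under $\mathrm{Aut}(K)$. Let $E_i\xi$ be the part of $e^{A_1}\iota\xi$ that uses $\mathcal N''$ on a set $I$ of exactly $i$ vertices.

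Temporarily paint the vertices of $I$, and require automorphisms to preserve the paint. The painted graph determines $V(K)$, which consists of the painted vertices and those of degree at least two. Different sets $I$ give orthogonal tensors. By (6.2) and the tensorized form of (6.3), the painted vector has squared norm
$$\sum_K|\mathrm{Aut}(K)|\sum_{|I|=i}\big\|(\mathcal N''_I\otimes\mathcal N'_{I^c})g_K\big\|^2\le(2D)^i(C\rho)^i\|\mathcal M'\xi\|^2.$$

Erasing the paint is adjoint to painting $i$ vertices in all possible ways. As for $\iota_b$, this map has squared norm at most $(2D)^i$. Hence $\|E_i\xi\|\le(CD\sqrt\rho)^i\|\mathcal M'\xi\|$.

The single edge is orthogonal to these vectors $\mathcal M'\xi$, and $\|e^{A_1}\iota e-e\|\le C\sqrt\rho$. Summing over $i\ge1$, we find that the $Q_1$-Gram matrix of the connected $\xi_G$ has its eigenvalues in $[1-CD\sqrt\rho,\,1+CD\sqrt\rho]$.

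**(#5 several components)** If $G$ has distinct components $G_s$ with multiplicities $n_s$, set $\xi_G=\prod_s\xi_{G_s}^{n_s}/\sqrt{n_s!}$. Like $Q$, the form $Q_1$ satisfies (4.1). The full Gram matrix is therefore a principal sub-matrix of a direct sum of symmetric tensor powers of the connected one, of orders at most $D$. Its eigenvalues lie between $(1-CD\sqrt\rho)^D$ and $(1+CD\sqrt\rho)^D$, and $D^2\sqrt\rho\le\varepsilon$. $\square$

## 7 BOUNDING THE CONDITION NUMBER: PROOF OF THE MAIN THEOREMS

### 7.I Proof of theorem 3.3

For degrees $O(\log^2n)$ and large $n$, assumption 3.1 holds with $\varepsilon=n^{-\Omega(1)}$.

**(claim #1)** We have $2\sqrt{UbD}\le b\sqrt{1-\eta}\,L$ for $b\ge1$. By (4.4),
$$1\le\frac{Q(\xi)}{\|\xi\|^2}\le\sum_{b\ge0}\big(2D\rho^{1-\sqrt{1-\eta}}\big)^b=1+n^{-\Omega(1)}.$$
Proposition 4.3 gives the claim.

**(claim #2)** Choose $0<\delta\le\mu^6/3$ and $J\ge3$ such that $(1+2\delta)^2U/U_J<1+\eta$. Let $d$ be the weight of the pair in proposition 5.6. For large $n$, we have $d+6\le(1+\eta)D_\star$.

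Apply lemma 5.4, and then lemma 4.6 with $h^\pm=[F^\pm]$ and $b=1$, both at degree $d+6$. We get $\kappa^\star(d+6)\ge e^{cL-O(1)}=n^{\Omega(1)}$. Monotonicity in $D$ concludes the proof. $\square$

### 7.II Proof of theorem 3.4

**(claim #1)** If $D\le L^2/(288\mu^2)$, then $b_0\le1$, since $U\le2\mu^2$. By (4.5), $1\le Q(\xi)/\|\xi\|^2\le1+2\sqrt\rho$.

If $D\ge M+6$, take $F=w^M$. Lemmas 5.4 and 5.5 with $J=\delta=1$ give $Q([F])\ge q([F])\ge e^{cL-1}\|[F]\|^2$. The empty skeleton has $Q(\xi)/\|\xi\|^2=1$. In both cases, proposition 4.3 gives the claim.

**(claim #2)** The forms $Q$ and $Q_1$ differ by the operator $e^{A_2}$. On graphs with $b<b_0$ marks, lemma 4.2 gives
$$\|A_2\|\le\mu^2\sqrt{b_0D}\le17\mu^3D/L.$$
By (4.5), graphs with $b\ge b_0$ marks contribute at most $2\sqrt\rho\,\|\xi\|^2$ to either form. Graphs without marks contribute $\|\xi\|^2$ to both. Hence
$$\big|\log(Q(\xi)/Q_1(\xi))\big|\le34\mu^3D/L+O(\varepsilon).$$
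By propositions 4.3 and 6.1, the skeleton basis $(f_{\xi_G})$ has the required condition number.

**(claim #3)** We first find a signed pair of weight at most $4M$ with
$$q([F^+])/q([F^-])\ge\exp\big(c\min\{\mu L,1\}\big).$$

If $\mu\le\mu_0$, use proposition 5.10. Passing from $r_2$ to $q$ by lemma 5.4 loses $t_2+C\rho D$ in the exponent. We have $t_2\le e^3\mu^6$ and $\rho D\le1/D\le\mu^2$, whereas $\min\{\mu L,1\}\ge\mu$. The loss is therefore absorbed after decreasing the universal constant $\mu_0$.

If $\mu>\mu_0$, use proposition 5.6 with $J=3$ and $\delta=\mu_0^6/3$. Its constants are then universal, and the weight is at most $4M$ because $U_3\ge\mu^2$. By lemma 5.4, the ratio is at least $e^{cL-C}$. This is at least $e$ when $c_0$ is small enough.

Finally, apply lemma 4.6 with $b=\lfloor D/(4M+6)\rfloor$. Since $D\ge CL^2/\mu^2$, we have $b\ge c\mu^2D/L^2$, and the claim follows. $\square$

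### 7.III Final remarks and extensions

For $\mu\le1/L$ and $D\ge CL^2/\mu^2$, theorem 3.4 determines $\log\kappa^\star(D)$ up to constant factors and an additive $O(\varepsilon)$. For larger $\mu$, its upper and lower bounds differ by a factor of order $\mu L$. We have not optimized the exponent $6$ in assumption 3.1, and we do not treat $\mu>e^{-1/2}$.

The lower bounds use that each basis element has a single skeleton as its leading term. Full Gram–Schmidt orthogonalization avoids them by mixing skeletons with the same number of edges. It remains open how many skeletons must be mixed in a well-conditioned basis beyond $D_\star$.
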